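# Maximum likelihood estimation of the structural mean of a sample of curves: an elementary proof of a corrected limit theorem

Claude

*Autonomous unpublished manuscript*

## Summary

Randomly time-warped copies of a function $\mu_0$ are observed on a fixed grid, with a known warping distribution and Gaussian errors of known variance. Gervini & Gasser (2005) state that, on a compact and identifiable parameter set, the maximum likelihood estimator of $\mu_0$ is strongly consistent and asymptotically normal with the inverse information as covariance. We give a short proof of the first assertion under these hypotheses. The second is false under these hypotheses alone: in one example, $\sqrt n$ times the estimation error diverges in probability. We show that, on a linear space containing the centred parameter set, it holds if and only if the space is finite-dimensional, the information is nonsingular on it, and the centred parameter set fills it to first order at the origin. The proof of normality consists of one cumulant expansion and one completion of a square, and uses no empirical process theory.

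*Some key words:* Cumulant generating function; Curve registration; Fisher information; Functional data; Tangent space; Time warping.

## 1 Introduction

Curves recorded on different individuals often show the same features at different times. Pointwise averaging blurs these features, and the object of interest is instead the common shape, or structural mean (Kneip & Gasser, 1992). Rønn (2001) estimated it by treating time shifts as random effects and maximising the marginal likelihood. Gervini & Gasser (2005) studied this approach for general parametric warping functions.

Theorem 1 of the latter paper assumes a compact parameter set and an identifiable model. It asserts (i) strong consistency in the supremum norm, and (ii) convergence of $\sqrt n(\hat\mu-\mu_0)$ to a Gaussian process whose covariance is the inverse of the information. Its proof goes through Fréchet differentials, a bracketing theorem, two Donsker classes and the functional delta method. We refer throughout to the manuscript dated 1 April 2005. We know of no other published proof; the amendment in Gervini & Gasser (2006) concerns only the attribution of an estimating equation.

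Our aim is a simpler proof, but the theorem cannot be proved as stated, because (ii) is false under its stated hypotheses. We prove (i) in full, and we prove (ii) under two further conditions, each of which is implied by the conclusion of (ii). Every case in which the original assertion is true is therefore covered. The only limit theorems needed are the strong law of large numbers and the central limit theorem in $\mathbb R^d$.

The ingredients are classical. The consistency argument is that of Wald (1949) and Jennrich (1969). Maximising a quadratic approximation over a set with a tangent cone goes back to Chernoff (1954); see also Geyer (1994). The expressions for the score and observed information as conditional moments are those of Louis (1982), and Katsevich & Bandeira (2020) use cumulants to expand Gaussian mixture likelihoods at low signal-to-noise ratio. At an interior point of a finite-dimensional model one could instead verify the hypotheses of Theorem 5.41 of van der Vaart (1998), as Brunel (2019) does for a related model. The argument below obtains the rate and the limit from a single inequality, and needs neither an interior point nor the likelihood equation.

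There is also earlier evidence against a parametric rate in general. Brunel (2019) finds $n^{-1/4}$ rates at points of singular information when a finite group acts on the signal. Bigot & Gadat (2010) obtain minimax rates slower than $n^{-1/2}$ for shifted curves in white noise. Our counterexamples concern the model and estimator of Gervini & Gasser themselves, at a fixed $\mu_0$.

The model is set out in §2 and the corrected theorem in §3. Counterexamples to the original statement are given in §4, followed by a brief discussion in §5. The proofs are in the Appendix.

## 2 The maximum likelihood estimator

Let $T$ be a compact interval and $t^*=(t_1,\ldots,t_m)$ a fixed grid in $T$. A warping function $g$ and a random effect $\theta$ produce the warped grid $S=g(t^*,\theta)\in T^m$, whose distribution $Q$ is known. Functions act on vectors coordinate by coordinate. The data $x_1,\ldots,x_n$ are independent copies of
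$$
x=\mu_0(S)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_m),\qquad \varepsilon\text{ and }S\text{ independent}. \tag{1}
$$
As in the original theorem, $\sigma$ is known. After rescaling we may take $\sigma=1$.

Write $|\cdot|$ for the Euclidean norm, and $\mathcal L^\infty(T)$ for the bounded Borel functions with the supremum norm $\|\cdot\|$. With $\varphi$ the standard normal density on $\mathbb R^m$, put
$$
f(x;\mu)=\int\varphi\{x-\mu(s)\}\,Q(ds),\qquad \ell_x(\mu)=\log f(x;\mu).
$$
Let $E_0$ denote expectation under (1) and $E_n$ the sample average. The parameter set $\mathcal M$ is a compact subset of $\mathcal L^\infty(T)$ containing $\mu_0$, and $\hat\mu$ is any measurable maximiser of $E_n\ell_x(\mu)$ over $\mathcal M$. The model is identifiable if distinct elements of $\mathcal M$ give distinct distributions of $x$.

Gervini & Gasser describe $\mathcal M$ both as a linear subspace and as compact. Only $\{0\}$ has both properties, so we keep compactness, which is the hypothesis of their theorem, and denote the linear space of directions by $V$.

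The information is the positive semidefinite bilinear form
$$
\mathcal I(h,k)=E_0[\{\mathsf D\ell_x(\mu_0)h\}\{\mathsf D\ell_x(\mu_0)k\}],\qquad h,k\in\mathcal L^\infty(T),
$$
where $\mathsf D$ is the Fréchet differential. We say that a random element $G$ of the closure of $V$ is *Gaussian with mean zero and covariance $\mathcal I^{-1}$ on $V$* if $\mathcal I$ is positive definite on $V$ and $\{\mathcal I(G,h):h\in V\}$ is a zero-mean Gaussian process with
$$
\operatorname{cov}\{\mathcal I(G,h),\mathcal I(G,k)\}=\mathcal I(h,k). \tag{2}
$$
This is the least that the phrase can mean. The operator $h\mapsto\mathcal I(h,\cdot)$ must be injective to have an inverse, and (2) is the identity $\mathcal I\,\mathcal I^{-1}\mathcal I=\mathcal I$. In finite dimensions it is the usual definition.

## 3 Asymptotics

Consider the following conditions on a linear subspace $V$ of $\mathcal L^\infty(T)$, with distances in the supremum norm.

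**(A)** $V$ is finite-dimensional and $\mathcal I(h,h)>0$ for all nonzero $h\in V$.

**(B)** $\operatorname{dist}(\mu_0+h,\mathcal M)=o(\|h\|)$ as $h\to0$ in $V$.

**Theorem 1** *Suppose that $\mathcal M$ is compact and model (1) is identifiable. Let $V$ be any linear subspace containing $\mathcal M-\mu_0$, for instance its span.*

(i) *(Strong consistency). Almost surely, $\|\hat\mu-\mu_0\|\to0$.*

(ii) *(Asymptotic normality). We have $\mathcal I=-E_0\{\mathsf D^2\ell_x(\mu_0)\}$. The sequence $\sqrt n(\hat\mu-\mu_0)$ converges in distribution, in the supremum norm, to a Gaussian element with mean zero and covariance $\mathcal I^{-1}$ on $V$ if and only if* (A) *and* (B) *hold.*

One might read the original theorem as tacitly assuming that $\mathcal I$ is invertible and that $\mathcal M-\mu_0$ is a neighbourhood of zero in $V$. That version is a special case of Theorem 1. Condition (B) is then trivial, and (A) holds because, by Riesz's theorem, a normed space with a compact neighbourhood of zero is finite-dimensional.

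For a curved parameter set it is more natural to invert the information on a tangent space, which need not contain $\mathcal M-\mu_0$. The same proof covers this reading.

**Proposition 1** *Suppose that $\mathcal M$ is compact and model (1) is identifiable. Let $V$ be a linear subspace with*
$$
\operatorname{dist}(\mu-\mu_0,V)=o(\|\mu-\mu_0\|)\quad\text{as }\mu\to\mu_0\text{ in }\mathcal M. \tag{3}
$$
*Then the equivalence in Theorem 1(ii) holds for $V$.*

In infinite dimensions the difficulty goes beyond the interpretation of $\mathcal I^{-1}$, since the rate itself can fail.

**Proposition 2** *Suppose that $\mathcal M$ is compact and that, for every $d$, the set $\mathcal M-\mu_0$ contains a neighbourhood of zero in a $d$-dimensional subspace $V_d$ on which $\mathcal I$ is positive definite. Then $\sqrt n\|\hat\mu-\mu_0\|\to\infty$ in probability.*

## 4 Counterexamples

In each example $\mathcal M$ is compact and convex, the model is identifiable, and $V$ is the span of $\mathcal M-\mu_0$. All the hypotheses of the original theorem are thus satisfied.

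### 4.1 A boundary point

Take any warping model, let $\mathcal M$ consist of the constant functions with values in $[0,1]$, and let $\mu_0=0$. Then $\hat\mu$ is the mean of all $nm$ observations, truncated to $[0,1]$. It equals $\mu_0$ with probability $1/2$ for every $n$, so it cannot have the asserted normal limit. Here (A) holds and (B) fails.

### 4.2 Singular information

Let $T=[0,1]$, $g(t,\theta)=t^\theta$ with $\theta$ standard exponential, and $t_1=e^{-1}$. Then $S_1$ is uniform on $[0,1]$. The distribution of the first coordinate of $x$ determines that of $\mu(S_1)$, by division of characteristic functions.

Take $m=1$, $h(t)=t^2-1/3$, $\mathcal M=\{\beta h:|\beta|\le1\}$ and $\mu_0=0$. The support of $\beta h(S_1)$ is an interval with midpoint $\beta/6$, so the model is identifiable. Under $\mu_0$, the observation $x=\varepsilon$ is independent of $S_1$. By Lemma 1 in the Appendix,
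$$
\mathsf D\ell_x(\mu_0)h=x\,E_0\{h(S_1)\}=0.
$$
Thus (B) holds, but $\mathcal I$ vanishes on $V$ and has no inverse.

### 4.3 A nonparametric family

Keep the warping model and the point $t_1$ of §4.2, with any $m\ge1$. Let
$$
\mathcal M=\Big\{\mu:\ |\mu(0)|\le1,\ \ \tfrac12\le\frac{\mu(t)-\mu(s)}{t-s}\le\tfrac32\ \text{ for all }s<t\Big\},\qquad \mu_0(t)=t.
$$
This set is compact by the Arzelà–Ascoli theorem, and it is symmetric about $\mu_0$. Each $\mu\in\mathcal M$ is the quantile function of $\mu(S_1)$, so the model is identifiable.

Let $V_d$ be the polynomials of degree less than $d$. The set $\mathcal M-\mu_0$ contains every $h\in V_d$ with $|h(0)|\le1$ and $\|h'\|\le1/2$, and these form a neighbourhood of zero in $V_d$.

Suppose that $h\in V_d$ and $\mathcal I(h,h)=0$. By Lemma 1, $E_0\{\varepsilon^\top h(S)\mid x\}=0$ almost surely. Condition on the first coordinate $z=S_1+\varepsilon_1$ of $x$. The remaining errors have mean zero and are independent of $(S,z)$, so $E_0\{\varepsilon_1h(S_1)\mid z\}=0$. That is,
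$$
\int_0^1h(s)(z-s)e^{-(z-s)^2/2}\,ds=0\quad\text{for almost all }z.
$$
The Fourier transform of $ze^{-z^2/2}$ vanishes only at the origin, and hence $h=0$.

Proposition 2 now gives $\sqrt n\|\hat\mu-\mu_0\|\to\infty$ in probability. The estimator is strongly consistent but not $\sqrt n$-consistent.

## 5 Discussion

The original proof of normality needs more than its hypotheses in at least two places. It sets the score equal to zero at $\hat\mu$, which fails at a boundary point. It also inverts the information on the grounds that it is nonzero, whereas identifiability does not guarantee invertibility. Condition (A) shows that these gaps cannot be repaired while keeping an infinite-dimensional Gaussian limit with covariance $\mathcal I^{-1}$.

The estimator is consistent on every compact identifiable class. Normality holds, for example, at interior points of a compact identifiable family in a spline space with fixed knots, provided the information is nonsingular. We have not determined the rate of convergence in the setting of §4.3.

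## Appendix

### Proofs of the asymptotic results

Put $H=\mathcal M-\mu_0$ and $\hat h_n=\hat\mu-\mu_0$, and fix $R>0$ such that $\|h\|\le R$ on $H$. Define
$$
\lambda_x(h)=\ell_x(\mu_0+h)-\ell_x(\mu_0),\qquad \Lambda_n(h)=E_n\lambda_x(h),
$$
so that $\hat h_n$ maximises $\Lambda_n$ over $H$. Given $x$, the vector $S$ has distribution $\varphi\{x-\mu_0(s)\}Q(ds)/f(x;\mu_0)$, and $\varepsilon=x-\mu_0(S)$. Let
$$
\begin{aligned}
D_xh&=E_0\{\varepsilon^\top h(S)\mid x\},\\
J_x(h,k)&=E_0\{h(S)^\top k(S)\mid x\}-\operatorname{cov}_0\{\varepsilon^\top h(S),\varepsilon^\top k(S)\mid x\},\\
K_x&=\sqrt m\,|x|+m(1+\|\mu_0\|+R).
\end{aligned}
$$
The variable $K_x\ge1$ has finite moments of all orders. Since $|h(S)|\le\sqrt m\|h\|$ and $|\varepsilon|\le|x|+\sqrt m\|\mu_0\|$, we have $|\varepsilon^\top h(S)|\le K_x\|h\|$ and $|J_x(h,k)|\le2K_x^2\|h\|\|k\|$.

**Lemma 1** *For $\|h\|,\|k\|\le R$,*
$$
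|\lambda_x(h)-\lambda_x(k)|\le K_x\|h-k\|, \tag{4}
$$
$$
|\lambda_x(h)-D_xh+\tfrac12J_x(h,h)|\le2K_x^3\|h\|^3. \tag{5}
$$
*Moreover $\mathsf D\ell_x(\mu_0)=D_x$, $\mathsf D^2\ell_x(\mu_0)=-J_x$, $E_0D_x=0$, $E_0J_x=\mathcal I$, and $\mathcal I(h,h)\le m\|h\|^2$ for all $h$.*

*Proof:* Put $u=\varepsilon^\top h(S)$, $v=\frac12|h(S)|^2$ and $y_h=u-v$. Since $\varphi\{\varepsilon-h(S)\}=\varphi(\varepsilon)e^{y_h}$,
$$
\lambda_x(h)=\log E_0(e^{y_h}\mid x). \tag{6}
$$
The bound $|y_h-y_k|\le K_x\|h-k\|$ gives (4).

The right side of (6) is the value at $t=1$ of the cumulant generating function $\kappa(t)=\log E_0(e^{ty_h}\mid x)$. Its third derivative is a third central moment of $y_h$ under a tilted distribution. As $|y_h|\le K_x\|h\|$, this derivative is at most $8K_x^3\|h\|^3$ in absolute value. By Taylor's formula,
$$
|\lambda_x(h)-E_0(y_h\mid x)-\tfrac12\operatorname{var}_0(y_h\mid x)|\le\tfrac43K_x^3\|h\|^3.
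$$
Also $0\le v\le\frac12K_x\min(\|h\|,\|h\|^2)$, so
$$
|\operatorname{var}_0(y_h\mid x)-\operatorname{var}_0(u\mid x)|=|\operatorname{cov}_0(v,v-2u\mid x)|\le\tfrac54K_x^2\|h\|^3.
$$
These two bounds give (5).

For fixed $x$, the map $h\mapsto y_h$ is a continuous quadratic polynomial with values in the bounded functions of $S$. Hence (6) is infinitely Fréchet differentiable, and (5) identifies its first two differentials at zero.

Finally, independence of $\varepsilon$ and $S$ gives $E_0u=0$ and $\operatorname{var}_0(u)=E_0|h(S)|^2$. Thus $E_0D_xh=0$ and, by the law of total variance,
$$
E_0J_x(h,h)=\operatorname{var}_0(u)-E_0\operatorname{var}_0(u\mid x)=\operatorname{var}_0(D_xh)=\mathcal I(h,h).
$$
This is at most $\operatorname{var}_0(u)\le m\|h\|^2$. Polarisation gives $E_0J_x=\mathcal I$. ■

*Proof of Theorem 1.* (i) Let $\Lambda_0(h)=E_0\lambda_x(h)$. By the strong law, almost surely $E_nK_x$ is bounded and $\Lambda_n\to\Lambda_0$ on a countable dense subset of $H$. By (4) these functions have a common Lipschitz constant, so the convergence is uniform on the compact set $H$. Since $\Lambda_n(\hat h_n)\ge\Lambda_n(0)=0$, every limit point $h$ of $\hat h_n$ satisfies $\Lambda_0(h)\ge0$. But $-\Lambda_0(h)$ is a Kullback–Leibler divergence, which by identifiability is positive unless $h=0$. Hence $\hat h_n\to0$.

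(ii) The information identity is part of Lemma 1.

*Sufficiency.* Under (A), $\mathcal I$ is an inner product on $V$, and its norm $|\cdot|_{\mathcal I}$ is equivalent to $\|\cdot\|$. Take an orthonormal basis $e_1,\ldots,e_d$ and put
$$
\Delta_n=\sum_{k=1}^d(E_nD_xe_k)\,e_k,
$$
so that $E_nD_xh=\mathcal I(\Delta_n,h)$ for $h\in V$. The vector $(D_xe_1,\ldots,D_xe_d)$ has mean zero and identity covariance. Therefore $\Delta_n\to0$ almost surely, and $\sqrt n\Delta_n$ converges in distribution to $G=\sum_k\xi_ke_k$ with independent standard normal $\xi_k$. This $G$ satisfies (2).

Almost surely, $E_nJ_x(e_j,e_k)\to\delta_{jk}$ and $E_nK_x^3$ is bounded. Fix an outcome with these properties for which $\Delta_n\to0$. Averaging (5) and completing the square gives, for every sequence $h_n\to0$ in $V$,
$$
2\Lambda_n(h_n)=|\Delta_n|_{\mathcal I}^2-|h_n-\Delta_n|_{\mathcal I}^2+o(|h_n|_{\mathcal I}^2). \tag{7}
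$$
By (i) we may also assume $\hat h_n\to0$. By (B) there are $h_n\in H$ with $\|h_n-\Delta_n\|=o(\|\Delta_n\|)$. Applying (7) to both sides of $\Lambda_n(\hat h_n)\ge\Lambda_n(h_n)$, we obtain
$$
|\hat h_n-\Delta_n|_{\mathcal I}^2\le o(|\Delta_n|_{\mathcal I}^2)+o(|\hat h_n|_{\mathcal I}^2)\le o(|\Delta_n|_{\mathcal I}^2)+o(|\hat h_n-\Delta_n|_{\mathcal I}^2).
$$
The last term can be absorbed on the left, so $\|\hat h_n-\Delta_n\|=o(\|\Delta_n\|)$ almost surely. As $\sqrt n\Delta_n$ is bounded in probability, $\sqrt n\hat h_n$ has the same limit $G$.

*Necessity.* Suppose that $\sqrt n\hat h_n$ converges in distribution to an element $G$ as in (2). Positive definiteness of $\mathcal I$ on $V$ is part of this supposition. If $V$ were infinite-dimensional, it would contain an $\mathcal I$-orthonormal sequence $e_1,e_2,\ldots$. By (2), the variables $\xi_k=\mathcal I(G,e_k)$ would be independent standard normal, so that $\sum_k\xi_k^2=\infty$ almost surely. This contradicts Bessel's inequality,
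$$
\sum_k\xi_k^2\le\mathcal I(G,G)\le m\|G\|^2<\infty.
$$
Thus (A) holds, and $G$ has a positive density on $V$.

Given $\eta>0$, cover the closed unit ball of $V$ by finitely many open balls of $\mathcal L^\infty(T)$ with radius $\eta$ and centres in $V$. Each contains $G$ with positive probability. By the portmanteau theorem, each meets $\sqrt nH$ for all large $n$. For small nonzero $h\in V$, take $n=\lfloor\|h\|^{-2}\rfloor$. Then $\sqrt nh$ is in the unit ball, and so
$$
\operatorname{dist}(h,H)\le2\eta/\sqrt n\le4\eta\|h\|.
$$
This proves (B). ■

Theorem 1 is now proved. The two propositions need one more bound.

**Lemma 2** *There are random variables $A_n=O_P(n^{-1/2})$ such that $|E_nD_xh|\le A_n\|h\|$ for all $h\in\mathcal L^\infty(T)$.*

*Proof:* We have $D_xh=\int h(s)^\top w_x(s)\,Q(ds)$, where
$$
w_x(s)=\{x-\mu_0(s)\}\varphi\{x-\mu_0(s)\}/f(x;\mu_0).
$$
Integration over $x$ gives $E_0w_x(s)=0$ for each $s$. Put $c=\sqrt m\|\mu_0\|$. For fixed $x$, any two values of $\log\varphi\{x-\mu_0(s)\}$ differ by at most $2c(|x|+c)$. Hence $|w_x(s)|\le(|x|+c)e^{2c(|x|+c)}$, and this bound is square-integrable under $E_0$. Set
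$$
A_n^2=m\int|E_nw_x(s)|^2\,Q(ds).
$$
Then $E_0A_n^2=O(n^{-1})$, and the Cauchy–Schwarz inequality gives the claim. ■

*Proof of Proposition 1.* The proof of necessity above did not use $H\subset V$. For sufficiency, fix an outcome as before, and let $\pi h$ be a point of $V$ nearest to $h$ in the supremum norm. If $h_n\to0$ in $H$, then $\|h_n-\pi h_n\|=o(\|h_n\|)$ by (3). From (5), the bound on $J_x$ and Lemma 2,
$$
\Lambda_n(h_n)-\Lambda_n(\pi h_n)=o(A_n\|h_n\|+\|h_n\|^2)=o(A_n^2+\|\pi h_n\|^2).
$$
Together with (7), this gives
$$
2\Lambda_n(h_n)=|\Delta_n|_{\mathcal I}^2-|\pi h_n-\Delta_n|_{\mathcal I}^2+o(A_n^2+|\pi h_n|_{\mathcal I}^2).
$$
Since $|\Delta_n|_{\mathcal I}^2=E_nD_x\Delta_n\le A_n\|\Delta_n\|$, we have $\|\Delta_n\|=O(A_n)$. The points $h_n$ supplied by (B) therefore satisfy $\|\pi h_n-\Delta_n\|\le2\|h_n-\Delta_n\|=o(A_n)$.

Comparing $\hat h_n$ with $h_n$ as before yields $\|\pi\hat h_n-\Delta_n\|=o(A_n)$. By (3), $\|\hat h_n-\Delta_n\|=o(A_n)$ as well. This holds almost surely, so $\sqrt n(\hat h_n-\Delta_n)\to0$ in probability. ■

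*Proof of Proposition 2.* We first show that the likelihood ratio statistic diverges. Such divergence in normal mixtures goes back to Hartigan (1985), and Zhang & Volgushev (2026) establish it through submodels with $\chi^2$ limits of arbitrarily many degrees of freedom. We use the same device.

Fix $d$ and construct $\Delta_n$ in $V_d$. Equation (7) required only (A), so it holds in $V_d$. Almost surely, for large $n$ we have $\Delta_n\in H$ and
$$
2n\Lambda_n(\hat h_n)\ge2n\Lambda_n(\Delta_n)=n|\Delta_n|_{\mathcal I}^2\{1+o(1)\}.
$$
The right side converges in distribution to $\chi^2_d$. Since $d$ is arbitrary, $n\Lambda_n(\hat h_n)\to\infty$ in probability.

Now put $r_n=\sqrt n\|\hat h_n\|$. By (5), the bound on $J_x$ and Lemma 2,
$$
n\Lambda_n(\hat h_n)\le\sqrt nA_n\,r_n+(1+2R)(E_nK_x^3)\,r_n^2.
$$
The coefficients of $r_n$ and $r_n^2$ are bounded in probability, so $r_n\to\infty$ in probability. ■
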